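# Unimodality and random variate generation for Lagrange distributions with log-concave offspring

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the total progeny of a branching process whose offspring distribution is nondegenerate, log-concave, and of mean at most one. For every fixed number of ancestors the total progeny is unimodal, and the number of descendants is discrete self-decomposable. For a Poisson number of ancestors, the total progeny is unimodal for all Poisson means if and only if the probability of exactly one child is at most 1/2. Both results follow from monotonicity theorems for log-concave random walks. We also give a single rejection algorithm that needs fewer than 5.68 iterations on average for any such offspring distribution and any given number of ancestors. It uses the offspring mean and variance, and evaluations of the convolution powers of the offspring distribution.

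## 1. Introduction

A Lagrange distribution (Consul and Shenton, 1972) is the law of the total progeny of a Galton–Watson process. Let the offspring distribution have probabilities $g_j$, generating function $g$, mean $m\le1$ and variance $\sigma^2$, with $0<g_0<1$. Let $S_n$ be the sum of $n$ independent offspring variables, and put $f_n(j)=P(S_n=j)$. The total progeny $T_k$ of $k$ ancestors, the ancestors included, satisfies (Dwass, 1969)

$$P(T_k=n)=\frac kn\,f_n(n-k),\qquad n\ge k. \tag{1}$$

The generating function $h$ of $T_1$ solves $h(s)=s\,g(h(s))$. Two families will concern us.

**A.** *A fixed number of ancestors.* The number of descendants $Y_k=T_k-k$ has generating function $(h(s)/s)^k$. This defines a distribution for every real $k>0$, with

$$P(Y_k=n)=\frac{k}{k+n}\,[z^n]\,g(z)^{k+n},\qquad n\ge0. \tag{2}$$

**B.** *A Poisson number of ancestors.* If this number has mean $p>0$, the total progeny $X_p$ has generating function $\exp(p(h(s)-1))$.

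For Poisson($\lambda$) offspring the two families coincide. Both $Y_{p/\lambda}$ and $X_p$ then have the Poisson-Poisson distribution of Consul and Jain (1973),

$$\frac{p(p+\lambda n)^{n-1}e^{-p-\lambda n}}{n!},\qquad n\ge0 .$$

Devroye (1989) showed that this distribution is log-concave on an initial segment, and proved unimodality in part of the parameter space. He obtained uniformly fast generators by splitting that space into three regions. Unimodality for all parameters is due to Consul and Famoye (1986a), who also treated the generalized negative binomial distribution (1986b). They used the self-decomposability criterion of Steutel and van Harn (1979), as we shall. All of these arguments rest on explicit formulas for the probabilities.

Which property of the Poisson offspring distribution is responsible for these facts? We show that log-concavity suffices for family A, and that family B needs exactly one more condition. For log-concave offspring as above, we obtain the following.

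**A.** $Y_k$ is discrete self-decomposable, and hence unimodal, for every $k>0$. Among offspring laws of mean one on $\{0,1,2\}$, log-concavity is also necessary for all the $T_k$ to be unimodal.

**B.** $X_p$ is unimodal for every $p>0$ if and only if $g_1\le1/2$.

**C.** Given $m$, $\sigma^2$ and a routine for $f_n(j)$, one rejection algorithm generates $T_k$ in fewer than 5.68 iterations on average. The case $m=1$, in which $ET_k=\infty$, is included.

The variable $T_k$ is a first passage time of the random walk $S_n-n$. Unimodality of passage times is known for diffusions and continuous-time birth and death processes (Rösler, 1980), and Karlin (1964) studied passage times by total positivity. The Lévy process analogues of (1), which include the Ressel densities, are examined by Pakes (1996) and by Burridge, Kuznetsov, Kwaśnicki and Kyprianou (2014). Fleurat (2024) showed that log-concave offspring allow Galton–Watson trees conditioned on their size to be grown one leaf at a time. We know of no earlier proof that the size itself is unimodal under this hypothesis.

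The shape results are stated in section 2. Sections 3 and 4 deal with the generator, and all proofs are in section 5. A distribution on the integers is called *log-concave* if its support is an interval and its probabilities satisfy $a_j^2\ge a_{j-1}a_{j+1}$. For a log-concave offspring law, $0<g_0<1$ implies $g_1>0$ and $0<\sigma^2<\infty$.

## 2. Properties of the distributions

Families A and B are governed by the two sequences

$$u_n=P(S_n=n),\qquad v_n=P(S_n=n-1).$$

We begin with their monotonicity, which needs no condition on the mean.

**Theorem P1. Return probabilities.** *Let $W_n$ be a sum of $n$ independent copies of a log-concave integer-valued random variable. Then $P(W_n=0)$ is nonincreasing in $n$. In particular, $u_n$ is nonincreasing for log-concave offspring.*

For symmetric steps this is immediate, since zero is then a mode of every $W_n$. In general zero need not be a mode, even when the steps have mean zero. The next level of the walk is more delicate.

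**Theorem P2. The level below zero.** *If the offspring distribution is log-concave and $0<g_0<1$, then*

$$v_{n+1}\le\max(1,2g_1)\,v_n,\qquad n\ge1 .$$

Both terms of the maximum are attained. We always have $v_2=2g_1v_1$, and $v_3=v_2$ for the uniform distribution on $\{0,1,2\}$.

A distribution on $\{0,1,\dots\}$ with generating function $Q$ is *discrete self-decomposable* if $Q(s)/Q(1-\alpha+\alpha s)$ is a probability generating function for every $\alpha\in(0,1)$. We use the following published result.

**Lemma P3. Self-decomposability.** (Steutel and van Harn, 1979.) *A distribution with $Q(0)>0$ is discrete self-decomposable if and only if*

$$Q(s)=\exp\Big(\sum_{n\ge1}\frac{c_n}{n}(s^n-1)\Big) \tag{3}$$

*with $c_1\ge c_2\ge\dots\ge0$. Such a distribution is unimodal, and it is nonincreasing if and only if $c_1\le1$.*

**Theorem P4. A fixed number of ancestors.** *Let the offspring distribution be log-concave, with $0<g_0<1$ and $m\le1$. For every real $k>0$, $Y_k$ is discrete self-decomposable and unimodal. Its probabilities are nonincreasing if and only if $kg_1\le1$. In particular, $T_k$ is unimodal for every integer $k\ge1$.*

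**Theorem P5. A Poisson number of ancestors.** *Under the assumptions of Theorem P4, the following are equivalent:*

1. *$g_1\le1/2$;*
2. *$X_p$ is discrete self-decomposable for every $p>0$;*
3. *$X_p$ is unimodal for every $p>0$.*

The condition $g_1\le1/2$ holds for binomial offspring with at least two trials. It also holds for all Poisson mixtures, where $g_1\le1/e$. A Poisson mixture with a log-concave mixing density is log-concave, by the moment inequalities of Karlin, Proschan and Barlow (1961). Both theorems therefore apply to the number of customers served in an M/G/1 busy period, whenever the service time has a log-concave density and the traffic intensity is at most one.

Log-concavity cannot simply be dropped, nor can it be replaced by unimodality.

**Lemma P6. Sharpness.** *Let $g_1=\varepsilon\in[0,1)$ and $g_0=g_2=(1-\varepsilon)/2$. Then $T_k$ is unimodal for every integer $k\ge1$ if and only if $\varepsilon\ge1/3$, that is, if and only if the offspring law is log-concave. Furthermore, $T_5$ is not unimodal for the nonincreasing offspring law $(g_0,g_1,g_2)=(0.8,0.1,0.1)$.*

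The same threshold $1/3$ decides whether conditioned trees in this family can be grown (Janson, 2006; Fleurat, 2024).

Finally, the initial log-concavity of the Poisson-Poisson distribution persists throughout family A. When $g_2=0$, $Y_k$ is negative binomial, so we leave that case aside.

**Lemma P7. Log-concavity and the mode.** *Under the assumptions of Theorem P4, suppose that $g_2>0$. One of the tilted laws $g_j\theta^j/g(\theta)$ has mean one; let $\sigma_*^2$ be its variance. Then $q_n=P(Y_k=n)$ satisfies*

$$q_n^2\ge q_{n-1}q_{n+1}\qquad\text{for}\quad 1\le n\le\frac{k^2e^{-2}-1}{12\sigma_*^2}.$$

*If $m=1$, then $q_n\ge q_{n-1}$ for these $n$, and no mode of $Y_k$ exceeds $4k^2/\sigma^2$.*

For Poisson offspring the range has order $p^2/\lambda^2$, as in Lemma P1 of Devroye (1989), whose constant is better in that case.

## 3. Design of a generator

The usual universal methods do not cover these distributions. When $m=1$, the probabilities (1) decay like $n^{-3/2}$. This rules out the method for log-concave laws (Devroye, 1987). It also rules out methods that need a finite variance, such as those of Devroye (1986, pp. 493–495) and Barabesi and Pratelli (2014). One may run the branching process generation by generation (Devroye, 1992), but the expected number of generations is not uniformly bounded.

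We apply a universal bound to $S_n$ instead of $T_k$. The variable $S_n$ is log-concave, with known mean $nm$ and variance $n\sigma^2$. Its probabilities lie under a curve with a flat top and cubic tails, of the type used in Devroye (1986). Inserting this curve in (1) gives an inverse gaussian density in which the normal factor has been replaced by another symmetric function. The two-root method of Michael, Schucany and Haas (1976) uses only that symmetry. It therefore supplies both the area under the bound and a way of sampling from it, without any division of the parameter space.

## 4. A universal rejection method

Define

$$\zeta=\Big(\frac{e}{e-2}\Big)^{1/3}=1.5583\ldots,\qquad \Phi(z)=\min\Big(1,\frac{\zeta^3}{|z|^3}\Big).$$

**Lemma C1. A bound from two moments.** *If $Z$ is integer-valued and log-concave, with mean $\mu$ and standard deviation $d>0$, then for all integers $y$,*

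$$P(Z=y)\le\frac1d\,\Phi\Big(\frac{y-\mu}{d}\Big).$$

Fix an integer $k\ge1$. Put $\delta=1-m$ and $r_n=P(T_k=n)$, so that $r_n=0$ for $n<k$. For $x,w>0$, define

$$G(x)=\frac{k}{\sigma x^{3/2}}\,\Phi\Big(\frac{\delta x-k}{\sigma\sqrt x}\Big),\qquad \ell(w)=\Big(\frac{2k}{\sigma w+\sqrt{\sigma^2w^2+4k\delta}}\Big)^2 .$$

**Lemma C2. The dominating curve.** *Under the assumptions of Theorem P4, $r_n\le G(n)$ for all $n\ge1$. The function $G$ is nondecreasing on $(0,\ell(\zeta)]$, is nonincreasing on $[\ell(\zeta),\infty)$, and has integral $3\zeta$.*

*Let $W$ have density $2\Phi/(3\zeta)$ on $(0,\infty)$, and set $Y=\ell(W)$. With probability $\delta Y/(k+\delta Y)$, replace $Y$ by $k^2/(\delta^2Y)$. The result has density $G/(3\zeta)$.*

The two integers next to the peak of $G$ are handled exactly. Elsewhere we round away from the peak.

**Lagrange generator for log-concave offspring**

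```
[SET-UP]
δ ← 1 − m,  i ← ⌊ℓ(ζ)⌋,  C ← r_i + r_{i+1} + 3ζ.

[GENERATOR]
REPEAT
  Generate iid uniform (0,1) random variates U, U', U'', V.
  IF CU < r_i THEN X ← i, Accept ← True.
  ELSE IF CU < r_i + r_{i+1} THEN X ← i+1, Accept ← True.
  ELSE
    IF U' ≤ 2/3 THEN W ← 3ζU'/2 ELSE W ← ζ/√(3(1−U')).
    Y ← ℓ(W).
    IF U''(k + δY) > k THEN Y ← k²/(δ²Y).
    IF i ≤ Y ≤ i+1 THEN Accept ← False.
    ELSE
      IF Y < i THEN X ← ⌊Y⌋ ELSE X ← ⌈Y⌉.
      Accept ← [V·G(Y) < r_X].
UNTIL Accept.
RETURN X.
```

**Theorem C3. Complexity.** *Let the offspring distribution be log-concave, with $0<g_0<1$ and $m\le1$, and let $k\ge1$ be an integer. The algorithm returns a variate distributed as $T_k$, and the number $N$ of iterations satisfies*

$$E(N)=C\le1+3\zeta<5.68 .$$

The set-up requires at most two evaluations of (1), and each iteration at most one. The expected time is thus uniformly bounded whenever real arithmetic and evaluations of $f_n(j)$ have unit cost.

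For a random number of ancestors, generate that number first, and return zero if it vanishes. For example, a Poisson-Poisson variate with $0<\lambda\le1$ requires one Poisson($p$) variate and at most one call of the algorithm, with $m=\sigma^2=\lambda$. The Abel distribution ($\lambda=1$) and the Haight mixture distribution ($\lambda=p$) need no separate treatment. Generality has a price: for the Abel distribution, the special algorithm of Devroye (1989) has the smaller limiting value $E(N)\to2.48\ldots$ as $p\to\infty$.

## 5. Appendix

We use three published facts about log-concave distributions on the integers. First, the class is closed under convolution (Keilson and Gerber, 1971). Next, let $Z$ be log-concave with probabilities $f$, mean $\mu$, variance $d^2$ and largest probability $M$. Theorem 1.1 of Bobkov, Marsiglietti and Melbourne (2022) gives

$$\frac1{\sqrt{1+12d^2}}\le M\le\frac2{\sqrt{1+4d^2}}\le\frac1d. \tag{4}$$

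Finally, Theorem 1.3 of Melbourne and Tkocz (2021) gives $E\log f(Z)\ge\log M-1$. Extend $\log f$ by linear interpolation to a concave function on the convex hull of the support. Jensen's inequality then yields

$$f(\mu)\ge M/e. \tag{5}$$

**Proof of Theorem P1.** Write $w_n(j)=P(W_n=j)$. We may assume that $n\ge1$ and $w_{n+1}(0)>0$. Given $W_{n+1}=0$, the last step has distribution

$$\pi_j=\frac{w_1(j)\,w_n(-j)}{w_{n+1}(0)}.$$

The conditioned steps are integrable and exchangeable, and they sum to zero. Hence $\pi$ has mean zero. The interval $J=\{j:w_n(-j)>0\}$ contains the support of $\pi$, and so it contains zero. On $J$ the sequence $1/w_n(-j)$ is log-convex, hence convex. By Jensen's inequality,

$$\frac1{w_n(0)}\le\sum_{j\in J}\frac{\pi_j}{w_n(-j)}=\frac{\sum_{j\in J}w_1(j)}{w_{n+1}(0)}\le\frac1{w_{n+1}(0)}.$$

For the last assertion, take $W_n=S_n-n$. ∎

For $v_n$, the conditional mean of a step is no longer an integer, and the preceding argument loses too much. We recover the loss from the curvature of $\log f_n$. Note that $f_n(j)>0$ for $0\le j\le n$, since $g_0,g_1>0$.

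**Lemma A1. Curvature.** *Under the assumptions of Theorem P2, for $n\ge2$,*

$$\kappa:=\frac{f_n(n-1)^2}{f_n(n)\,f_n(n-2)}\ge\frac{2n}{2n-1}.$$

**Proof.** By exchangeability, $i f_n(i)=n\sum_j jg_jf_{n-1}(i-j)$. For $0\le i\le n$ it follows that

$$(i+1)f_n(i+1)=n\sum_{j\ge0}(j+1)\,g_{j+1}\,f_{n-1}(i-j),$$

$$(i+n)f_n(i)=n\sum_{j\ge0}(j+1)\,g_j\,f_{n-1}(i-j).$$

Thus

$$R_i:=\frac{(i+1)f_n(i+1)}{(i+n)f_n(i)}$$

is the average of the nonincreasing sequence $g_{j+1}/g_j$ over the support of the offspring law, with weights $\omega_i(j)=(j+1)g_jf_{n-1}(i-j)$. Log-concavity of $f_{n-1}$ gives

$$\omega_i(j')\,\omega_{i-1}(j)\ge\omega_i(j)\,\omega_{i-1}(j'),\qquad j<j'.$$

The normalized weights therefore increase with $i$ in likelihood ratio order, as in Efron (1965). Hence $R_i\le R_{i-1}$. For $i=n-1$ this reads

$$\frac{n\,f_n(n)}{(2n-1)f_n(n-1)}\le\frac{f_n(n-1)}{2f_n(n-2)},$$

which is the assertion. ∎

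**Proof of Theorem P2.** The case $n=1$ holds because $v_2=2g_1v_1$. Suppose that for some $n\ge2$,

$$v_{n+1}>v_n\quad\text{and}\quad v_{n+1}>2g_1v_n. \tag{6}$$

*Step 1: (6) forces $n\le5$.* Given $S_{n+1}=n$, one summand has distribution

$$\pi_j=\frac{g_jf_n(n-j)}{v_{n+1}},\qquad 0\le j\le n,$$

with mean $n/(n+1)$. By (6), $\pi_1=g_1v_n/v_{n+1}<1/2$. Put $A=\sum_{j\ge2}(j-1)\pi_j$ and $B=\pi_0+A$. Then

$$\pi_0-A=\frac1{n+1},\qquad B\ge1-\pi_1>\frac12 .$$

Let $\alpha=f_n(n-1)/f_n(n-2)$. We have $f_n(n-1)/f_n(n)=\kappa/\alpha$. For $1\le j\le n$, log-concavity gives

$$\frac{f_n(n-1)}{f_n(n-j)}\ge\alpha^{j-1}\ge1+(j-1)(\alpha-1).$$

Since $\sum_{j\le n}g_j\le1$, we obtain

$$1>\frac{v_n}{v_{n+1}}\ge\sum_{j=0}^n\pi_j\frac{f_n(n-1)}{f_n(n-j)}\ge\frac{\kappa\pi_0}{\alpha}+1-\pi_0+(\alpha-1)A\ge1-B+2\sqrt{\kappa\pi_0A}.$$

Hence $4\kappa\pi_0A<B^2$. Because $4\pi_0A=B^2-(n+1)^{-2}$, this says that $B^2(1-1/\kappa)<(n+1)^{-2}$. Lemma A1 now gives

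$$\frac12<1-\pi_1\le B<\frac{\sqrt{2n}}{n+1}. \tag{7}$$

Thus $(n+1)^2<8n$, and so $n\le5$.

*Step 2: normalization for $2\le n\le5$.* Put $\gamma_j=g_jg_0^{j-1}/g_1^j$. This sequence is log-concave, with $\gamma_0=\gamma_1=1$. We may therefore write $\gamma_2=t^2$ and $\gamma_3=xt^4$ with $t,x\in[0,1]$, and then $\gamma_4\le xt^6$ and $\gamma_5\le xt^8$. By the multinomial theorem, $v_n=ng_0g_1^{n-1}\tau_n$, where

$$\tau_2=1,\qquad\tau_3=1+\gamma_2,\qquad\tau_4=1+3\gamma_2+\gamma_3,$$

$$\tau_5=1+6\gamma_2+2\gamma_2^2+4\gamma_3+\gamma_4,$$

$$\tau_6=1+10\gamma_2+10\gamma_2^2+10\gamma_3+5\gamma_2\gamma_3+5\gamma_4+\gamma_5 .$$

Define

$$\rho=\frac1{\pi_1}=\frac{(n+1)\tau_{n+1}}{n\tau_n}.$$

Assumption (6) says that $\rho>1/g_1$ and $\rho>2$.

For $n=2,3,4,5$, the difference $\tau_{n+1}-\tau_n$ is at most

$$t^2,\qquad 2t^2+t^4,\qquad 3t^2+5t^4+t^6,\qquad 4t^2+14t^4+9t^6+t^8,$$

respectively. If $t\le1/3$, these bounds are below $0.12$, $0.24$, $0.40$ and $0.63$, and so below $(n-1)/(n+1)$ in each case. Since $\tau_n\ge1$, this would give $\rho\le2$. Hence $t>1/3$.

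Next put $y=tg_1/g_0$. Then

$$\frac1{g_1}\ge\frac{g_0+g_1+g_2+g_3}{g_1}=1+t\Big(\frac1y+y+xt\,y^2\Big).$$

We have $1/y+y\ge2$. From $y^2\ge\frac43y-\frac49$ we also have $1/y+y+y^2\ge2\sqrt{7/3}-4/9>2.6$. Averaging these two bounds with weights $1-xt$ and $xt$ shows that

$$\rho>\frac1{g_1}\ge L:=1+2t+0.6\,xt^2. \tag{8}$$

For $n=3,4,5$, (7) gives $\rho<2.58$, $\rho<2.31$ and $\rho<2.12$, respectively. By (8), it follows that $t<4/5$, $t<2/3$ and $t<0.56$, respectively.

*Step 3: the contradiction.* By (8), $D_n:=nL\tau_n-(n+1)\tau_{n+1}$ is negative. We show that it is nonnegative. For $n=2$,

$$D_2\ge(3t-1)(1-t)\ge0.$$

For $n=3,4,5$, insert the upper bounds for $\gamma_4$ and $\gamma_5$ in $\tau_{n+1}$. In $L\tau_n$, discard the nonnegative terms involving $x^2$ or $\gamma_4$. This gives $D_n\ge F_n(t)+xt^2H_n(t)$, where

$$\begin{aligned}
F_3&=6t^3-9t^2+6t-1, & H_3&=1.8-2.2t^2,\\
F_4&=-10t^4+24t^3-18t^2+8t-1, & H_4&=2.4-8.8t^2+8t^3-5t^4,\\
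F_5&=20t^5-50t^4+60t^3-30t^2+10t-1,\quad & H_5&=3-22t^2+40t^3-54t^4-6t^6 .
\end{aligned}$$

On the ranges found in step 2, each $F_n$ is increasing, because

$$F_3'=18t^2-18t+6,\qquad F_4'\ge45t^2-36t+8,\qquad F_5'\ge99t^2-60t+10,$$

and these quadratics have negative discriminants. Each $H_n$ is decreasing. This is clear for $H_3$, and for the others it follows in the same way from

$$H_4'=-t(17.6-24t+20t^2),\qquad H_5'=-t(44-120t+216t^2)-36t^5 .$$

It remains to evaluate at the endpoints.

| $n$ | range of $t$ | $F_n$ at the left end | $H_n$ at the right end |
|---|---|---|---|
| 3 | $[1/3,\ 4/5]$ | $2/9$ | $>0$ |
| 4 | $[1/3,\ 2/3]$ | $35/81$ | $>-0.13$ |
| 5 | $[1/3,\ 1/2]$ | $>0.68$ | $>-0.97$ |
| 5 | $[1/2,\ 0.56]$ | $3/2$ | $>-2.38$ |

In each row, $xt^2$ lies between zero and the square of the right end. Thus $F_n+xt^2H_n>0$ throughout, which contradicts (8). This proves Theorem P2. ∎

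**Proof of Theorem P4.** For $\Psi$ analytic at zero and $n\ge1$, Lagrange's formula is

$$[s^n]\,\Psi(h(s))=\frac1n\,[z^{n-1}]\,\Psi'(z)g(z)^n .$$

With $\Psi=g^k$ it gives (2). With $\Psi=\log g$ the right side is $n^{-2}[z^{n-1}](g^n)'=u_n/n$. Hence

$$\frac{h(s)}s=g(h(s))=g_0\exp\Big(\sum_{n\ge1}\frac{u_n}n s^n\Big),$$

first near zero, and then for $|s|<1$ by analytic continuation. Since $h(1)=1$, letting $s\uparrow1$ gives $\sum u_n/n=-\log g_0$. Therefore $(h(s)/s)^k$ has the form (3) with $c_n=ku_n$, and in particular it is a probability generating function. Now apply Theorem P1 and Lemma P3, noting that $u_1=g_1$. ∎

For the next two proofs, observe that the probabilities $q_n$ of any distribution of the form (3) with $c_1>0$ satisfy

$$\frac{q_1}{q_0}=c_1,\qquad\frac{q_2}{q_1}=\frac12\Big(c_1+\frac{c_2}{c_1}\Big). \tag{9}$$

**Proof of Theorem P5.** By (1), $h(s)=\sum_{n\ge1}v_ns^n/n$. Thus $X_p$ has the form (3) with $c_n=pv_n$. If $g_1\le1/2$, this sequence is nonincreasing by Theorem P2. Lemma P3 then shows that 1 implies 2 and that 2 implies 3.

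If $g_1>1/2$, choose $p$ with $2(1-g_1)<pg_0<1$. By (9), $q_1/q_0=pg_0<1$ and $q_2/q_1=pg_0/2+g_1>1$. Hence $X_p$ is not unimodal. ∎

**Proof of Lemma P6.** Theorem P4 covers $\varepsilon\ge1/3$. If $\varepsilon=0$, then $T_1$ takes the values 1 and 3 but not 2.

Let $0<\varepsilon<1/3$, and let $k$ be the largest integer with $k\varepsilon<1$. The identity $c_n=ku_n$ did not use log-concavity. Here $u_1=\varepsilon$ and $u_2=\varepsilon^2+(1-\varepsilon)^2/2$. By (9), $q_1<q_0$, while $q_2>q_1$ is equivalent to

$$(k+1)\varepsilon+\frac{(1-\varepsilon)^2}{2\varepsilon}>2 .$$

If $\varepsilon<1/4$, the first term is at least 1 and the second exceeds $9/8$. If $1/4\le\varepsilon<1/3$, then $k=3$ and the left side equals $2+(1-3\varepsilon)^2/(2\varepsilon)$. In both cases unimodality fails.

In the last example, $u_1=0.1$ and $u_2=0.17$. For $k=5$, (9) gives $q_1/q_0=0.5$ and $q_2/q_1=1.1$. ∎

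**Proof of Lemma P7.** Let $R$ be the radius of convergence of $g$. The mean of the tilted law is continuous and increasing in $\theta\in(0,R)$, and it tends to zero with $\theta$. If $R=\infty$, the mean tends to the supremum of the support as $\theta\to\infty$, and this is at least 2. If $R<\infty$, log-concavity makes $g_jR^j$ nondecreasing, so $g(R)=\infty$ and the mean tends to infinity as $\theta\uparrow R$. A tilt of mean one therefore exists.

By (2), tilting multiplies $q_n$ by a constant times $(\theta/g(\theta))^n$. This does not affect the inequality $q_n^2\ge q_{n-1}q_{n+1}$, so we may assume that $m=1$ and $\sigma=\sigma_*$. As $\theta$ ranges over $(0,1]$, the ratio $\theta/g(\theta)$ covers $(0,1]$. By Theorem P4, the sequence $b^jq_j$ is then unimodal for every $b\in(0,1]$.

Let $n$ be in the stated range. Since $ES_n=n$, (4) and (5) give

$$ku_n\ge\frac{k}{e\sqrt{1+12n\sigma^2}}\ge1 .$$

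By Theorem P1, $ku_j\ge1$ for all $j\le n$. The coefficient of $s^n$ in

$$(1-s)\sum_jq_js^j=q_0\exp\Big(\sum_{j\ge1}\frac{ku_j-1}{j}\,s^j\Big)$$

is therefore nonnegative, that is, $q_n\ge q_{n-1}$. If $q_{n+1}/q_n>q_n/q_{n-1}$, choose $1/b$ strictly between these two ratios. Then $b<1$, and $b^jq_j$ has a strict local minimum at $j=n$, which is impossible.

Finally, let $\nu\ge1$ be a mode. Differentiating (3) and using (4), we find

$$\nu q_\nu=k\sum_{j=1}^{\nu}u_jq_{\nu-j}\le kq_\nu\sum_{j=1}^{\nu}\frac1{\sigma\sqrt j}\le\frac{2k\sqrt\nu}{\sigma}\,q_\nu .$$

Hence $\nu\le4k^2/\sigma^2$. ∎

**Proof of Lemma C1.** The bound $f(y)\le1/d$ is contained in (4). For the other bound we may assume, after a reflection if necessary, that $f(y)>0$ and $D=y-\mu>0$. By (5), $f(\mu)\ge f(y)/e$. Log-concavity then gives $f(\mu+t)\ge f(y)e^{t/D-1}$ for $0\le t\le D$. Since $t^2e^{t/D-1}$ is increasing,

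$$d^2\ge\sum_{\mu<j\le y}(j-\mu)^2f(j)\ge f(y)\int_0^Dt^2e^{t/D-1}\,dt=\frac{e-2}{e}\,f(y)D^3 .$$

Thus $f(y)\le\zeta^3d^2/D^3$. ∎

**Proof of Lemma C2.** The inequality $r_n\le G(n)$ follows from (1) and Lemma C1, applied to $S_n$.

Put $z(x)=(\delta x-k)/(\sigma\sqrt x)$. Then $z(\ell(w))=-w$ and

$$z'(x)=\frac{k+\delta x}{2\sigma x^{3/2}}>0 .$$

Where $|z(x)|\ge\zeta$ we have $G(x)=k\sigma^2\zeta^3/|k-\delta x|^3$. Elsewhere $G(x)=k/(\sigma x^{3/2})$. The monotonicity statements follow from these formulas and the continuity of $G$.

Suppose that $\delta>0$. The map $x\mapsto k^2/(\delta^2x)$ changes the sign of $z$. It also turns $\delta x/(k+\delta x)$ into $k/(k+\delta x)$. Given $W$, each of the two roots $x$ of $|z(x)|=W$ is therefore selected with probability $k/(k+\delta x)$. If $\delta=0$, there is only one root, and the same formula holds. In both cases the result has density

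$$\frac{2\Phi(z(x))}{3\zeta}\cdot z'(x)\cdot\frac{k}{k+\delta x}=\frac{G(x)}{3\zeta}.$$

In particular, $G$ has integral $3\zeta$. ∎

**Proof of Theorem C3.** The algorithm obtains $W$ by inversion from the density $2\Phi/(3\zeta)$. By Lemma C2, $Y$ has density $G/(3\zeta)$.

An integer $n$ with $0\le n<i$ is proposed when $Y\in[n,n+1)$. An integer $n>i+1$ is proposed when $Y\in(n-1,n]$. Call this unit interval $I_n$. By Lemma C2, and since $r_0=0$, we have $r_n\le G(y)$ for $y\in I_n$, $y>0$. One iteration therefore returns such an $n$ with probability

$$\frac{3\zeta}{C}\int_{I_n}\frac{G(y)}{3\zeta}\cdot\frac{r_n}{G(y)}\,dy=\frac{r_n}{C}.$$

The values $i$ and $i+1$ are returned with probabilities $r_i/C$ and $r_{i+1}/C$ by construction. Since $\sum r_n=1$, the output is distributed as $T_k$, and $N$ is geometric with mean $C\le1+3\zeta$. ∎
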